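# A Sharp Test-Length Threshold for Prior-Free Learning in Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Rasch model, item parameters can be learned from short tests without modeling the distribution of abilities. This fails in the two-parameter logistic (2PL) model, where items also differ in discrimination: a test of fixed length need not identify its own parameters. We determine how long the test must be. For almost every choice of discriminations, the ambiguity left by $m$ items is $\exp(-2^{(1+o(1))m})$. With $n$ users, this gives a sharp threshold at $\log_2\log n$ items. Below it, no estimator has a polynomial rate. Above it, maximum likelihood with a nonparametric ability distribution has error $n^{-1/2}$ up to logarithmic factors. With $O(\log\log n)$ items, one correction step removes these factors and attains the rate available when every ability is observed. The variety of the discriminations is essential, since a test that departs from the Rasch model in a single item can need $\Omega(\log n)$ items.

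## 1. Introduction

Item response theory (IRT) explains test responses through latent traits of users and items. In the 2PL model (Birnbaum, 1968), a user of ability $\theta$ answers item $i$ correctly with probability

$$\mathbb P(X_i=1\mid\theta)=\sigma(a_i\theta-b_i),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1}$$

The Rasch model is the case of equal discriminations $a_i$.

Agarwal et al. (2026) study estimation when each user gives few responses. In this regime joint maximum likelihood is inconsistent, and marginal maximum likelihood depends on a prior that may be wrong. They give a Pólya-Gamma EM algorithm for the Rasch model and propose richer models, including the three-parameter logistic (3PL) model, as the next step.

That step faces an obstacle that no algorithm can remove. In the Rasch model, conditioning on a user's total score eliminates the ability, so two responses per user suffice. With unequal discriminations and an unrestricted ability distribution, identifiability can fail (Haberman, 2005). The prior-free guarantees we know of therefore let the test grow, and they reach the rate $n^{-1/2}$ only when its length is a power of the number $n$ of users. Appendix A reviews this work.

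We ask how many responses per user are needed, and find that the answer is $(1+o(1))\log_2\log n$. The reason is arithmetic. The law of the responses involves the ability distribution only through one analytic function, evaluated at the subset sums of the discriminations. For almost every test these $2^m$ sums are exponentially dense, and an analytic function is determined by so dense a set up to a doubly exponentially small error. We turn this into a global stability inequality and prove a matching lower bound. The same number of 2PL items also suffices to calibrate further 3PL items with unknown guessing parameters.

**Organization.** Section 2 states the problem and Section 3 relates it to subset sums. Section 4 gives the estimators and Section 5 the guarantees. Complete proofs are in Appendices B–E.

## 2. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Positive constants $c,C$ may change from line to line. They depend only on the bound $B$ below and, for random tests, on the law of the discriminations and on $\varepsilon\in(0,1)$.

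Fix $B\ge2$. A test has $m\ge4$ items, with parameters $\psi=(a,b)$ in

$$\Psi=\{a_1=1,\ b_1=0,\ 1/B\le a_i\le B,\ |b_i|\le B\}.$$

The constraint on item 1 fixes the origin and unit of the ability scale. Let $\mathcal G$ consist of all distributions on $[-B,B]$ with variance at least $B^{-2}$. No density or smoothness is assumed.

Each of $n$ users draws an ability independently from an unknown $G\in\mathcal G$ and answers the items independently according to (1). We write $P_{\psi,G}$ for the law of the response pattern $X\in\{0,1\}^m$. The goal is to estimate $\psi$.

A statement holds for **almost every test** if it holds almost surely when $a_2,a_3,\dots$ are drawn independently from a fixed bounded density on $[1/B,B]$. The estimators do not know $a$. Guarantees are uniform over $b$ and $G$, which may be chosen after $a$.

## 3. Weighted Scores and Subset Sums

Put $d\nu=dG/\prod_i(1+e^{a_i\theta-b_i})$, $L(s)=\int e^{s\theta}d\nu$ and $K=\log L$. Then

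$$\log P_{\psi,G}(x)=K(a\cdot x)-b\cdot x.\tag{2}$$

The derivatives $K'(s)$ and $K''(s)$ are the mean and variance of $e^{s\theta}d\nu/L(s)$. At $s=a\cdot x$ this measure is the posterior of $\theta$. Hence $|K'|\le B$ and $0<K''\le B^2$. Since $e^{-Cm}\le d\nu/dG\le1$, we also have

$$P_{\psi,G}(x)\ge e^{-Cm},\qquad |K(s)|\le Cm,\qquad K''(s)\ge e^{-Cm}\qquad(|s|\le 2Bm).\tag{3}$$

The weighted score $a\cdot x$ is sufficient for $\theta$. For almost every test, however, it determines $x$, so conditioning on it leaves no information. We use patterns whose scores are *nearly* equal.

**Definition.** A test is *$\rho$-dense* if, whenever item 1 and any two other items are deleted, the subset sums of the remaining discriminations come within $\rho$ of every point of some interval of length $3B$.

Counting sums shows that $\rho\ge2^{-m}$. Adding items preserves $\rho$-density.

## 4. Estimation Algorithm

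### 4.1. Likelihood step

Let $(\hat\psi,\hat G)$ maximize the marginal likelihood over the compact set $\Psi\times\mathcal G$. This is the estimator of Kiefer & Wolfowitz (1956). Versions of it have long been used in IRT (Bock & Aitkin, 1981; Mislevy, 1984). Hats denote quantities in the fitted model, so $\hat{\mathbb E}$ is expectation under that model.

### 4.2. Correction step

We condition on a slightly blurred score. Let $\tau=(\log n)^{-10}$, $S=\hat a\cdot X$ and $Y=S+\tau U$, where $U$ is independent and uniform on $[-1,1]$. Define

$$\ell(x)=\big(\hat K'(\hat a\cdot x)\,x_i,\ -x_i\big)_{i\ge2},\qquad J=\hat{\mathbb E}\operatorname{Cov}(\ell(X)\mid Y),$$

$$\varphi(x)=\hat{\mathbb E}\big[\ell(X)-\hat{\mathbb E}[\ell(X)\mid Y]\ \big|\ X=x\big].$$

**Algorithm 1** Corrected marginal likelihood

1. Compute $(\hat\psi,\hat G)$, $\varphi$ and $J$ from half of the users.
2. Let $\bar\varphi$ be the average of $\varphi(X)$ over the other half.
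3. Return $\psi^+=\hat\psi+J^{-1}\bar\varphi$, clipped to $\Psi$. If $J$ is singular, return $\hat\psi$.

## 5. Theoretical Analysis

Randomness of the test enters only through three properties. For almost every test, they hold for all large $m$ (Appendix B).

**Property 1.** *[Density] For each fixed $\varepsilon$, the test is $2^{-(1-\varepsilon)m}$-dense.*

**Property 2.** *[Separation] If $x\ne x'$, then $|a\cdot x-a\cdot x'|\ge4^{-m}$.*

**Property 3.** *[Non-resonance] For a constant $\kappa>0$, we have $\sum_i(1-\cos a_it)\ge\kappa m$ whenever $1/B\le|t|\le e^{\kappa m}$.*

The first two theorems are deterministic.

**Theorem 5.1 (Stability).** *Let $\psi,\tilde\psi\in\Psi$ and $G,\tilde G\in\mathcal G$. If the test $\psi$ is $\rho$-dense, then*

$$\|\psi-\tilde\psi\|_\infty\le e^{Cm}\Big(\|P_{\psi,G}-P_{\tilde\psi,\tilde G}\|_\infty+e^{-c/\rho}\Big).\tag{4}$$

The competing test $\tilde\psi$ need not be dense or close to $\psi$.

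**Theorem 5.2 (Non-identifiability).** *Suppose that $a\cdot x$ takes $N$ values, at mutual distances at least $\gamma\in(0,1]$, and that $x_m$ is a function of $a\cdot x$. Let $|b_m|\le B-1$ and let $G$ be uniform on $[-1,1]$. For $\delta=(\gamma/C)^N$ there is $\tilde G\in\mathcal G$ with*

$$P_{(a,\,b+\delta e_m),\tilde G}=P_{(a,b),G}.$$

Let $W_m$ be the supremum of $\|\psi-\tilde\psi\|_\infty$ over all $b,G,\tilde\psi,\tilde G$ with $P_{\psi,G}=P_{\tilde\psi,\tilde G}$, where $\psi=(a,b)$. This is the ambiguity that remains with infinitely many users.

**Theorem 5.3 (Sharp threshold).** *For almost every test, every $\varepsilon$, all large $m$ and all $n$,*

$$\exp(-Cm2^m)\le W_m\le\exp(-2^{(1-\varepsilon)m}),$$

$$\sup_{b,G}\mathbb E\|\hat\psi-\psi\|_\infty\le e^{Cm}n^{-1/2}+\exp(-2^{(1-\varepsilon)m}).\tag{5}$$

*Moreover, as $n\to\infty$:*

*(i) If $m\le(1-\varepsilon)\log_2\log n$, every estimator has worst-case expected error at least $n^{-o(1)}$, even if it knows $a$.*

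*(ii) If $m\ge k=\lceil(1+\varepsilon)\log_2\log n\rceil$, the likelihood step applied to items $1,\dots,k$ and any item $j$ estimates $(a_j,b_j)$ with expected error at most $n^{-1/2}(\log n)^C$.*

In (ii), item $j$ may have any parameters in the allowed range. A large item bank can therefore be calibrated by giving each user $k$ common items and one other, with $n$ counting the users who see that item.

The words "almost every" cannot be dropped. For $a=(1,\dots,1,3/2)$, Theorem 5.2 applies with $N=2m$ and $\gamma=1/2$, so $W_m\ge e^{-Cm}$. Any polynomial rate for this test requires $m=\Omega(\log n)$.

**Theorem 5.4 (Parametric rate).** *There is a constant $C_*$ such that, for almost every test, all large $n$ and $m=\lceil C_*\log\log n\rceil$, Algorithm 1 satisfies*

$$\sup_{b,G}\ \max_j\ \mathbb E\big[(a_j^+-a_j)^2+(b_j^+-b_j)^2\big]\le C/n.$$

This order is optimal even when all abilities are observed, since each item is then a logistic regression with $n$ observations.

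**Theorem 5.5 (Guessing).** *Add to a $\rho$-dense test an item with success probability $g+(1-g)\sigma(a_0\theta-b_0)$, where $a_0\in[1/B,B]$, $|b_0|\le B$ and $0\le g\le1-1/B$. Suppose that*

$$\int\prod_{1\le i<j\le3}(\theta_i-\theta_j)^2\,dG^{\otimes3}\ge v_0>0.$$

*Then (4) holds with $(a_0,b_0,g)$ included among the parameters and $P$ the law of all $m+1$ responses. Consequently (5) and (ii) extend to this item. The constants may depend on $v_0$.*

## 6. Conclusion

Prior-free calibration from very few responses extends beyond the Rasch model: for almost every 2PL test, the required length is $(1+o(1))\log_2\log n$. Our results are statistical. The constants are not optimized, and we do not prove that EM finds the global maximizer in the likelihood step. It remains open whether the threshold persists when every item has an unknown guessing parameter.

## Impact Statement

This work is theoretical. It concerns the calibration of items and does not imply that a short test measures an individual accurately.

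## A. Related Work

Conditional, spectral and pairing methods remove abilities exactly in the Rasch model (Andersen, 1970; Nguyen & Zhang, 2022; Yang & Ma, 2026). The closest earlier result for the 2PL model is the failure of identifiability shown by Haberman (2005). Theorem 5.2 is a quantitative version of that failure.

Positive results beyond the Rasch model let the number of items grow. They include asymptotic identifiability (Douglas, 2001), joint estimation (Chen et al., 2019; Huang & Gu, 2026) and marginal estimation (Cui & Xu, 2026).

The same incidental parameter problem arises in panel data, where successive corrections improve the power of the panel length in the bias (Hahn & Newey, 2004; Dhaene & Weidner, 2023; Bonhomme et al., 2024). Chernozhukov et al. (2013) obtain exponentially shrinking bounds on certain average effects. We know of no earlier doubly exponential bound or doubly logarithmic threshold.

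Several of our tools are borrowed. Representations like (2) go back to Cressie & Holland (1983). The correction step combines the conditional score of Lindsay (1982) with approximate conditioning, which Honoré & Kyriazidou (2000) used in another setting. Exponential density of random subset sums, and the squaring argument in Appendix B, are due to Lueker (1998). Borgs et al. (2001) give sharp Fourier estimates for the related partition problem. Lemma 3 follows the standard argument of Wong & Shen (1995).

## B. Properties of Random Tests

We show that each property fails with probability at most $Ce^{-cm}$. The Borel–Cantelli lemma then applies. Let $M$ bound the density of the discriminations.

**Property 1.** There are at most $m^2$ choices of deleted items, so it suffices to treat one. Call the remaining discriminations $\alpha_1,\dots,\alpha_{m-3}$. Write $m-3=k+q$, with a constant $q$ chosen below, and put $\rho=2^{-(1-\varepsilon/2)k}$. The set $\Sigma_j=\{\sum_{i\le j}\pm\alpha_i/2\}$ is a translate of a set of subset sums. Define

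$$V_j=\{s:\ |s|\le k^{1/4}-jB,\ \operatorname{dist}(s,\Sigma_{k+j})>\rho\},$$

and let $|V_j|$ be its Lebesgue measure.

Let $f$ be the density of $\sum_{i\le k}\pm\alpha_i/2+\rho U$, with uniform random signs and $U$ uniform on $[-1,1]$. It vanishes on $V_0$, and its Fourier transform is

$$\chi(t)=\frac{\sin\rho t}{\rho t}\prod_{i\le k}\cos(\alpha_it/2).$$

Let $f_0$ be the inverse transform of $\chi\,1_{\{|t|\le1/B\}}$. On this range, $\frac12e^{-Ckt^2}\le\chi(t)\le e^{-ckt^2}$. Using $\cos(st)\ge1-s^2t^2/2$, we get $f_0(s)\ge ck^{-1/2}$ for $|s|\le k^{1/4}$ and large $k$. Thus $|V_0|\le Ck\|f-f_0\|_{L^2}^2$.

The function $\mathbb E\cos^2(\alpha_1t/2)$ is bounded away from 1 on $|t|\ge1/B$. By the Riemann–Lebesgue lemma, it is at most $2^{-(1-\varepsilon/4)}$ outside a bounded set. Plancherel's identity gives

$$\mathbb E\|f-f_0\|_{L^2}^2\le Ce^{-ck}+C\rho^{-1}2^{-(1-\varepsilon/4)k}\le Ce^{-ck}.$$

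So there is $c_0>0$, independent of $q$, such that $M|V_0|\le e^{-2c_0k}$ except with exponentially small probability.

If $s\in V_{j+1}$, both points $s\pm\alpha_{k+j+1}/2$ lie in $V_j$. The map $(s,\alpha)\mapsto(s-\alpha/2,s+\alpha/2)$ preserves area. Therefore

$$\mathbb E\big[|V_{j+1}|\ \big|\ \alpha_1,\dots,\alpha_{k+j}\big]\le M|V_j|^2.$$

Put $z_j=e^{c_0k}M|V_j|$. By Markov's inequality, $z_{j+1}\le z_j^2$ except with probability $e^{-c_0k}$. Hence $z_q\le\exp(-2^qc_0k)$, and a large constant $q$ gives $|V_q|<\rho$. Every point of $[-2B,2B]$ is then within $2\rho\le2^{-(1-\varepsilon)m}$ of $\Sigma_{m-3}$, for large $m$.

**Property 2.** For each nonzero $z\in\{-1,0,1\}^m$, we have $\mathbb P(|a\cdot z|<4^{-m})\le2M4^{-m}$. There are fewer than $3^m$ such $z$.

**Property 3.** We have $\mathbb E(1-\cos a_2t)\ge4c_1>0$ uniformly on $|t|\ge1/B$. By Hoeffding's inequality, the sum in Property 3 is at least $2c_1m$ at any such $t$, except with probability $e^{-cm}$. The sum is $Bm$-Lipschitz in $t$. Take a union bound over a grid of spacing $c_1/B$, with $\kappa<\min(c,c_1)$. ∎

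## C. Stability

**Lemma 1.** *There is $r_0=r_0(B)\in(0,1)$ such that $K$ is analytic on the strip $|\operatorname{Im}z|\le r_0$. For real $s$ and $|z-s|\le r_0$,*

$$|K'(z)|\le2B,\qquad|K''(z)-K''(s)|\le K''(s)/2.$$

*Proof.* Let $\theta,\theta'$ be independent with law $e^{s\theta}d\nu/L(s)$, and let $\zeta=z-s$. Then $L(z)/L(s)=\mathbb Ee^{\zeta\theta}$ and

$$K'(z)=\frac{\mathbb E\,\theta e^{\zeta\theta}}{\mathbb Ee^{\zeta\theta}},\qquad K''(z)=\frac{\mathbb E(\theta-\theta')^2e^{\zeta(\theta+\theta')}}{2(\mathbb Ee^{\zeta\theta})^2}.$$

Every exponential here is within $e^{2Br_0}-1$ of 1. Take $r_0$ small. ∎

**Lemma 2.** *Let $r\le1$ and $\rho\le r/32$. Suppose that a real function $f$ extends analytically, with modulus at most $M$, to the disc of radius $r$ about each point of $[s-r,s+r]$. Suppose that $|f|\le\epsilon$ on a set that comes within $\rho$ of every point of $[s-r/2,s+r/2]$. Then*

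$$|f(s)|\le C\rho^{-4}\epsilon+Me^{-r/(32\rho)}.$$

*Proof.* Let $N=\lfloor r/(16\rho)\rfloor$. For $i=\pm1,\dots,\pm N$, choose a point $t_i=s+4\rho(i+d_i)$ of the set with $|d_i|\le1/4$. These nodes lie within $r/2$ of $s$. Interpolate $f$ at them. By Cauchy's estimate, the remainder at $s$ is at most $Mr^{-2N}(r/2)^{2N}=M4^{-N}$.

The Lagrange weight of $t_k$ at $s$ has modulus

$$\prod_{i\ne k}\frac{|i+d_i|}{|k-i+d_k-d_i|}\le\frac{(N!)^2}{(N-k)!(N+k)!}\prod_{i\ne k}\Big(1+\frac1{4|i|}\Big)\Big(1+\frac1{|k-i|}\Big)\le CN^{5/2}.$$

Summing over the $2N$ nodes proves the claim. ∎

**Proof of Theorem 5.1.** Write $P,\tilde P$ for the two laws. By (3),

$$\epsilon:=\|\log P-\log\tilde P\|_\infty\le e^{Cm}\|P-\tilde P\|_\infty.$$

We may assume that $\rho$ is below a small constant and that $\epsilon\le e^{-C_1m}$ for a large constant $C_1$. Otherwise (4) is trivial.

Fix $j\ne1$ and a third item $p$. Let $\mathcal X$ be the set of patterns that vanish on $\{1,j,p\}$. Their scores come within $\rho$ of every point of an interval $I=[s_0,s_0+3B]$.

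*Step 1: an analytic map between the two score scales.* Define

$$\Delta(z)=K(z+a_p)-K(z)-b_p,$$

and define $\tilde\Delta$ in the same way from $(\tilde\psi,\tilde G)$. Both are strictly increasing on $\mathbb R$, with derivative at least $e^{-Cm}$ on $[-1,Bm+1]$. Since $\Delta'(z)=\int_0^{a_p}K''(z+t)\,dt$, Lemma 1 gives

$$|\Delta'(z)-\Delta'(s)|\le\Delta'(s)/2\qquad(s\in\mathbb R,\ |z-s|\le r_0),\tag{6}$$

and likewise for $\tilde\Delta$. If $x_p=0$, then $\Delta(a\cdot x)=\log P(x+e_p)-\log P(x)$. Hence

$$|\Delta(a\cdot x)-\tilde\Delta(\tilde a\cdot x)|\le2\epsilon\qquad(x_p=0).\tag{7}$$

Take $x\in\mathcal X$, and put $s=a\cdot x$ and $\tilde s=\tilde a\cdot x$. By (7) at $x$ and $x+e_1$, the increments $\Delta(s+1)-\Delta(s)$ and $\tilde\Delta(\tilde s+1)-\tilde\Delta(\tilde s)$ differ by at most $4\epsilon$. Iterating (6) shows that they are within constant factors of $\Delta'(s)$ and $\tilde\Delta'(\tilde s)$, respectively. Thus $\Delta'(s)\le C\tilde\Delta'(\tilde s)$, with $C$ independent of $m$.

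By (6) and Rouché's theorem, $\tilde\Delta$ has an analytic inverse on the disc of radius $r_0\tilde\Delta'(\tilde s)/2$ about $\tilde\Delta(\tilde s)$, with values within $r_0$ of $\tilde s$. By (6), (7) and the comparison of derivatives, $\Delta$ maps $\{|z-s|\le2r\}$ into that disc, for some constant $r=r(B)\le r_0/2$. By conjugation symmetry, the local inverse agrees with the real inverse at real points.

It follows that

$$\Phi=\tilde\Delta^{-1}\circ\Delta,\qquad H=\tilde K\circ\Phi-K$$

are well defined on $I$. Both extend analytically, with modulus at most $Cm$, to the disc of radius $r$ about each point of $I$.

*Step 2: both maps are nearly additive.* Suppose that $x_p=0$ and $a\cdot x\in I$. By (7) and the lower bound on $\tilde\Delta'$,

$$|\Phi(a\cdot x)-\tilde a\cdot x|\le e^{Cm}\epsilon.$$

Since $|\tilde K'|\le B$, equation (2) then gives

$$|H(a\cdot x)-(\tilde b-b)\cdot x|\le e^{Cm}\epsilon.$$

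Let $(F,v)$ be either $(\Phi,\tilde a)$ or $(H,\tilde b-b)$. For $i\in\{1,j\}$, put

$$f_i(s)=F(s+a_i)-F(s)-v_i,\qquad s\in[s_0,s_0+2B].$$

Comparing $x$ with $x+e_i$ shows that $|f_i|\le2e^{Cm}\epsilon$ at every score of $\mathcal X$ in this interval. Lemma 2 and $\rho\ge2^{-m}$ give

$$|f_i|\le e^{Cm}(\epsilon+e^{-c/\rho})\quad\text{on }[s_1,s_1+B],\qquad s_1=s_0+1.$$

*Step 3: comparing the two shifts.* Every continuous $F$ satisfies

$$\int_{s_1}^{s_1+1}[F(t+a_j)-F(t)]\,dt=\int_{s_1}^{s_1+a_j}[F(t+1)-F(t)]\,dt,$$

because both sides are the same second difference of an antiderivative. Since $a_1=1$, we obtain

$$|v_j-a_jv_1|\le e^{Cm}(\epsilon+e^{-c/\rho}).$$

For $v=\tilde a$ the left side is $|\tilde a_j-a_j|$. For $v=\tilde b-b$ it is $|\tilde b_j-b_j|$. ∎

**Proof of Theorem 5.5.** Let $\delta$ denote the right side of (4), with constants that may change. Theorem 5.1 gives $\|\psi-\tilde\psi\|_\infty\le\delta$ for the first $m$ items. Define

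$$L_0(s)=\int e^{s\theta}\,\frac{1-g}{1+e^{a_0\theta-b_0}}\,d\nu.$$

The probability of pattern $x$ together with a wrong answer to the new item is $e^{-b\cdot x}L_0(a\cdot x)$. The functions $\tilde L,\tilde L_0$ are $e^{Cm}$-Lipschitz on $[0,Bm]$. So $|L-\tilde L|$ and $|L_0-\tilde L_0|$ are at most $\delta$ at all scores $a\cdot x$. These differences are entire, and Lemma 2 extends the bound to $[s_1,s_1+B+2]$.

The competing model satisfies the identity

$$\tilde L_0(s)+e^{-\tilde b_0}\tilde L_0(s+\tilde a_0)=(1-\tilde g)\tilde L(s).$$

Substitute $L_0,L$ for $\tilde L_0,\tilde L$ at $s=s_1+k$. This gives $|\int e^{k\theta}Q\,d\mu|\le\delta$ for $k=0,1,2$, where $d\mu=e^{s_1\theta}d\nu/(1+e^{a_0\theta-b_0})$ and

$$Q(\theta)=(1-g)(1+e^{\tilde a_0\theta-\tilde b_0})-(1-\tilde g)(1+e^{a_0\theta-b_0}).$$

Use the basis $1$, $e^{a_0\theta}$, $(e^{\tilde a_0\theta}-e^{a_0\theta})/(\tilde a_0-a_0)$, taking the limit if $\tilde a_0=a_0$. The coefficients of $Q$ are

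$$\tilde g-g,\qquad(1-g)e^{-\tilde b_0}-(1-\tilde g)e^{-b_0},\qquad(1-g)e^{-\tilde b_0}(\tilde a_0-a_0).$$

Let $V$ denote the Vandermonde product. The ratio $\det(e^{\lambda_i\theta_k})/(V(\lambda)V(\theta))$ extends to a continuous, strictly positive function on $\mathbb R^3\times\mathbb R^3$ (Karlin, 1968). By the integral Cauchy–Binet formula, the matrix of $\mu$-inner products of our basis with $1,e^\theta,e^{2\theta}$ has determinant at least

$$c\int V^2\,d\mu^{\otimes3}\ge e^{-Cm}.$$

Its entries are at most $e^{Cm}$ in modulus. So all three coefficients are at most $\delta$, which bounds the errors in $g$, $b_0$ and $a_0$. The statistical claims follow as in Appendix D. ∎

## D. The Lower Bound and the Threshold

**Proof of Theorem 5.2.** Let $\mathcal S\subset[0,Bm]$ be the set of scores, so that $N=|\mathcal S|>m$. We first show that every $f(\theta)=\sum_{s\in\mathcal S}\lambda_se^{s\theta}$ satisfies

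$$\max_s|\lambda_s|\le(C/\gamma)^N\int_{-1}^1|f|.\tag{8}$$

Let $Tf(\theta)=f(\theta+1/N)$. The operator $\prod_{s'\ne s}(T-e^{s'/N})$ sends $f$ to

$$\lambda_se^{s\theta}\prod_{s'\ne s}(e^{s/N}-e^{s'/N}).$$

If $k$ scores lie below $s$, the last product has modulus at least

$$(\gamma/N)^{N-1}\,k!\,(N-1-k)!\ge(\gamma/2e)^N.$$

The operator is a combination of shifts by less than 1, with coefficients of total modulus at most $(1+e^B)^N$. Integrating moduli over $[-1,0]$ proves (8).

Now put $\tilde b=b+\delta e_m$, $\tilde\psi=(a,\tilde b)$ and $\tilde Z(\theta)=\prod_i(1+e^{a_i\theta-\tilde b_i})$. Because $x_m$ is a function of $a\cdot x$, equation (2) shows that

$$D(a\cdot x)=e^{\tilde b\cdot x}\big(P_{\psi,G}(x)-P_{\tilde\psi,G}(x)\big)$$

is well defined. It satisfies $|D|\le e^{Cm}\delta$. By (8), taking $\delta=(\gamma/C)^N$ with $C$ large gives

$$\Big|\sum_s\lambda_sD(s)\Big|\le\frac18\int_{-1}^1\frac{|f|}{\tilde Z}\qquad\text{for all }\lambda.$$

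By the Hahn–Banach theorem, there is a function $\xi$ on $[-1,1]$ with $|\xi|\le1/8$ and $\int e^{s\theta}\xi/\tilde Z\,d\theta=D(s)$ for all $s\in\mathcal S$.

Let $\tilde G$ have density $1/2+\xi$. Then $P_{\tilde\psi,\tilde G}=P_{\psi,G}$, and summing over $x$ shows that $\tilde G$ has mass one. Its density is at least $3/8$, so its variance is at least $1/4$. Hence $\tilde G\in\mathcal G$. ∎

**Proof of Theorem 5.3.** The upper bound on $W_m$ follows from Theorem 5.1 and Property 1, applied with $\varepsilon/2$. The lower bound follows from Theorem 5.2 and Property 2, with $N=2^m$ and $\gamma=4^{-m}$.

The two models in Theorem 5.2 share $a$ and give the same data law. So every estimator has expected error at least $\delta/2$ in one of them. In case (i), $m2^m=o(\log n)$, and hence $\delta=n^{-o(1)}$. For the finitely many $m$ not covered by Property 2, the scores are still almost surely distinct, so $\delta$ is a positive constant.

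For (5), let $P_n$ be the empirical law of the patterns and $P$ the true law. Maximality of the likelihood gives

$$\mathrm{KL}(P_n\|\hat P)\le\mathrm{KL}(P_n\|P)\le\chi^2(P_n\|P).$$

The last term has mean at most $2^m/n$. By Pinsker's inequality, $\mathbb E\|\hat P-P\|_1\le C(2^m/n)^{1/2}$. Theorem 5.1 now gives (5).

For (ii), apply this argument to the subtest, which inherits the density of its first $k$ items. Choose $\varepsilon'$ with $(1-\varepsilon')(1+\varepsilon)>1$. Then $\exp(-2^{(1-\varepsilon')k})\le1/n$ and $e^{Ck}\le(\log n)^{C'}$. ∎

## E. Analysis of the Correction Step

Here $m=\lceil C_*\log\log n\rceil$, with $C_*$ a large constant, and $n$ is large. Thus $e^{Cm}=n^{o(1)}$, and $\tau$ is smaller than any fixed negative power of $m$. All estimates are uniform in $b$ and $G$.

Put $d=\lceil\log n\rceil$ and $\eta^2=(\log n)^3/n$. The Taylor polynomial $L_d$ of $L$ at zero, of degree $d$, satisfies

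$$\sup_{[0,Bm]}|L-L_d|\le\sum_{k>d}\frac{(B^2m)^k}{k!}\le n^{-5}.\tag{9}$$

**Lemma 3.** *With probability at least $1-1/n$, we have $\sum_x(\sqrt{\hat P(x)}-\sqrt{P(x)})^2\le\eta^2$.*

*Proof.* Specify $\psi$ and the numbers $B^{-k}\int\theta^kd\nu$, for $k\le d$, to accuracy $n^{-4}$. By (2), (3) and (9), this determines $\log P_{\psi,G}$ to accuracy $n^{-2}$. So the model has an $n^{-2}$-net in this norm with at most $\exp(C\log^2n)$ elements.

If the claim fails, some $Q$ in the net has $\sum(\sqrt Q-\sqrt P)^2\ge\eta^2/4$ and log-likelihood ratio at least $-1$ against $P$. Markov's inequality for the square root of the likelihood ratio bounds the probability of this by $Ce^{-cn\eta^2}$ for each $Q$. Take a union bound. ∎

From now on, condition on a first half of the sample for which Lemma 3 holds. Theorem 5.1 gives

$$\delta:=\psi-\hat\psi=O(n^{-1/2+o(1)}).$$

By Property 3, $\sum_i(1-\cos\hat a_it)\ge\kappa m/2$ for $1/B\le|t|\le\tau^{-3}$.

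**Lemma 4.** *In the fitted model, the density of $Y$ has $L^2$ norm at most $C$, and $z^\top Jz\ge c\|z\|_\infty^2$ for all $z$.*

*Proof.* Everything refers to the fitted model, so we omit hats.

*Step 1: a fixed ability.* Condition on $\theta$. Put $p_i=\sigma(a_i\theta-b_i)$, $q_i=1-p_i$ and $\chi_i(t)=q_i+p_ie^{\mathrm ia_it}$. Then $|\chi_i(t)|^2\le\exp(-c(1-\cos a_it))$. For large $C_*$,

$$\int_{|t|>1/B}e^{-c\sum_i(1-\cos a_it)}\min\{1,(\tau t)^{-2}\}\,dt\le2\tau^{-3}e^{-c\kappa m/2}+2\tau\le3\tau.\tag{10}$$

Plancherel's identity now bounds the $L^2$ norm of the conditional density $f$ of $Y$. Averaging over $\theta$ proves the first claim.

Let $v$ satisfy $\sum_iv_ia_ip_iq_i=0$. Put $Z=v\cdot(X-p)$ and $W(Y)=\mathbb E[Z\mid Y]$. The Fourier transform of $Wf$ is

$$\frac{\sin\tau t}{\tau t}\sum_iv_ip_iq_i(e^{\mathrm ia_it}-1)\prod_{k\ne i}\chi_k(t).$$

For $|t|\le1/B$ we have $(e^{\mathrm ia_it}-1)/\chi_i(t)=\mathrm ia_it+O(t^2)$. The linear terms cancel, so the transform has modulus at most $C|v|\sqrt m\,t^2e^{-cmt^2}$ there. Together with (10), this gives

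$$\|Wf\|_{L^2}^2\le C|v|^2(m^{-3/2}+m\tau).$$

Since $Y$ lies in an interval of length $Bm+2$, Cauchy–Schwarz gives $\mathbb E|W|\le Cm^{-1/4}|v|$. Also $\mathbb EW^4\le\mathbb EZ^4\le C|v|^4$. Hölder's inequality then yields $\mathbb EW^2\le Cm^{-1/6}|v|^2$. As $\operatorname{Var}Z\ge c|v|^2$, we conclude that

$$\mathbb E\big[\operatorname{Var}(v\cdot X\mid Y,\theta)\,\big|\,\theta\big]\ge c|v|^2.\tag{11}$$

Inequality (11) also holds for every $v\perp a$. Indeed, subtracting some $\lambda a$ with $|\lambda|\le C|v|$ achieves the constraint above and does not decrease the norm. It changes $v\cdot X$ by $\lambda S$, which is within $|\lambda|\tau$ of a function of $Y$.

*Step 2: averaging over abilities.* Write $z=(u,w)$ with $u_1=w_1=0$. Decompose $u=u^\circ+\lambda a$ and $w=w^\circ+\lambda'a$, with $u^\circ,w^\circ\perp a$, and let $A=|u^\circ|+|w^\circ|$. The first coordinates give $|\lambda|,|\lambda'|\le A$. Hence $\|z\|_\infty\le(1+B)A$. We have

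$$z\cdot\ell(X)=(\theta u^\circ-w^\circ)\cdot X+(K'(S)-\theta)\,u^\circ\cdot(X-p)+F(S,\theta),$$

where $F(S,\theta)=(K'(S)-\theta)\,u^\circ\cdot p+\lambda K'(S)S-\lambda'S$.

Measure the three terms in the seminorm $\|Z\|_*=(\mathbb E\operatorname{Var}(Z\mid Y,\theta))^{1/2}$.

- The first is at least $cA$, by (11) and $\operatorname{Var}\theta\ge B^{-2}$.
- The second is at most $Cm^{-1/4}A$. Given $\theta$, the variable $S/m$ has variance at most $C/m$, and its mean increases in $\theta$ at rate at least $c$. So the posterior mean satisfies $\mathbb E(K'(S)-\theta)^2\le C/m$. By boundedness the same holds for the fourth moment, and Cauchy–Schwarz applies.
- The third is at most $Cm\tau A$, because $F$ is $CmA$-Lipschitz in $S$.

Therefore $z^\top Jz\ge\|z\cdot\ell\|_*^2\ge cA^2$. ∎

**Proof of Theorem 5.4.** By Lemma 4, the diagonal entries of $J^{-1}$ are at most $C$, so $\|J^{-1}\|\le Cm$. In the fitted model, let $X'$ be a conditionally independent copy of $X$ given $Y$. The definition of $\varphi$ gives, for any function $F$,

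$$\hat{\mathbb E}[\varphi F]=\hat{\mathbb E}\big[\ell(X)(F(X)-F(X'))\big],\qquad\hat{\mathbb E}[\varphi\ell^\top]=J,\qquad\hat{\mathbb E}[\varphi\varphi^\top]\preceq J.\tag{12}$$

*Step 1: linearization.* Let $R=P/\hat P-1$. By Lemma 3 and (3), $\|R\|_\infty\le n^{-1/2+o(1)}$ and $\hat{\mathbb E}R^2\le C\eta^2$. Expanding (2) and using (9),

$$R(x)=\delta\cdot\ell(x)+h(a\cdot x)+O(n^{-1+o(1)}),\qquad h=\log(L_d/\hat L_d).$$

In particular, $\|h\|:=(\hat{\mathbb E}\,h(a\cdot X)^2)^{1/2}\le C(\eta+\sqrt m\,|\delta|)$. Since $\hat{\mathbb E}\varphi=0$, equation (12) gives

$$\mathbb E_P\varphi=\hat{\mathbb E}[\varphi R]=J\delta+\hat{\mathbb E}\big[\ell(X)\big(h(a\cdot X)-h(a\cdot X')\big)\big]+O(n^{-1+o(1)}).\tag{13}$$

*Step 2: the error in the ability distribution cancels.* If $h$ is constant, the middle term of (13) vanishes. Otherwise $h$ takes each value $y$ at most $d$ times on $[0,Bm]$, because $L_d-e^y\hat L_d$ is a nonzero polynomial of degree at most $d$.

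We have $|a\cdot X-a\cdot X'|\le3\tau$. If $y$ lies between $h(a\cdot X)$ and $h(a\cdot X')$, then $Y$ is within $5\tau$ of a solution of $h=y$. By the density bound in Lemma 4, this event has probability at most $Cd\sqrt\tau$. By Chebyshev's inequality, it also has probability at most $2\|h\|^2/y^2$. Integrating over $y$,

$$\hat{\mathbb E}|h(a\cdot X)-h(a\cdot X')|\le Cd^{1/2}\tau^{1/4}\|h\|\le C(\log n)^{-2}\|h\|.$$

Thus (13) becomes

$$|J^{-1}\mathbb E_P\varphi-\delta|\le m^C(\log n)^{-2}(\eta+|\delta|).\tag{14}$$

Also $|\mathbb E_P\varphi|=|\hat{\mathbb E}[\varphi R]|\le C\sqrt m\,\eta$. So (14) first gives $|\delta|\le m^C\eta$, and then

$$|J^{-1}\mathbb E_P\varphi-\delta|\le m^C(\log n)^{-1/2}n^{-1/2}=o(n^{-1/2}).$$

This bounds the conditional bias of $\hat\psi+J^{-1}\bar\varphi$.

*Step 3: variance.* Since $P\le2\hat P$, equation (12) gives $\operatorname{Cov}(J^{-1}\bar\varphi)\preceq CJ^{-1}/n$. Each coordinate therefore has conditional mean squared error at most $C/n$, and clipping cannot increase it. The event excluded by Lemma 3 has probability at most $1/n$. It contributes at most $C/n$, because $\Psi$ is bounded. ∎
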